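# Min-Size k-Clustering in Near-Linear Time with Almost Optimal Dependence on the Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *min-size k-clustering*, $n$ points of $\mathbb R^d$ must be covered by at most $k$ balls, each costing the $\alpha$-th power of its radius plus a fixed cost of its center. For constant $d\ge2$ and $\alpha\ge1$ and arbitrary $k$, we give a deterministic $(1+\epsilon)$-approximation algorithm with running time $T(\epsilon)\,n\log^5n$. The factor $T(\epsilon)$ is polynomial in $1/\epsilon$ for $\alpha=1$, is $2^{O((1/\epsilon)^{\alpha-1}\log(1/\epsilon))}$ for $1<\alpha<d$, and is $2^{O((1/\epsilon)^{d-1})}$ for $\alpha\ge d$. We also prove that, under Gap-ETH, the last bound is optimal and the middle one is optimal up to the logarithm in its exponent.

## 1 Introduction

A common way to judge a clustering is to add up the sizes of its clusters. Size may mean radius, area, or the power that a transmitter needs in order to reach the whole cluster. This paper studies how the choice affects the time needed to find a nearly optimal clustering.

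An instance $(X,F,d,\alpha)$ of min-size $k$-clustering consists of a set $X\subset\mathbb R^d$ of $n$ points and a fixed cost $F_c\in[0,\infty]$ for each $c\in X$, at least one of them finite. The integer $k\ge1$ is part of the input. A *ball* $B=(c,r)$ has center $c\in X$, radius $r\ge0$ and cost $\omega(B)=F_c+r^\alpha$. A *cover* is a set of balls whose union contains $X$, and a *$k$-cover* is one with at most $k$ balls. We seek a $k$-cover of minimum total cost.

Bilò, Caragiannis, Kaklamanis and Kanellopoulos [5] gave a $(1+\epsilon)$-approximation algorithm with running time $n^{(\alpha/\epsilon)^{O(d)}}$. Like the scheme of Lev-Tov and Peleg [15] for a special case, it builds on the subdivision of [10]. The planar problem is NP-hard for $\alpha\ge2$ [5], and in fact for all $\alpha>1$ [1].

Later work has concentrated on zero fixed costs. For $\alpha=1$, Gibson et al. [12] solve the Euclidean problem exactly in polynomial time, provided that costs can be compared. Grandoni, Gupta and Yadav [13] give a randomized scheme for $\alpha=1$ in all metrics, with running time $n^{2^{O(1/\epsilon)}}$. In doubling dimension $d$, Banerjee, Bartal, Gottlieb and Hovav [2] obtain schemes with running times $O(kn)+k^{O_\epsilon(d)}(\log k)^{\tilde O(d^2)}$ for $\alpha=1$ and $O(kn)+2^{(\alpha d\log k/\epsilon)^{O(\min\{\alpha,d\})}}$ in general. These bounds are quoted from [3], which also gives a scheme exponential in $kd$.

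Let $\beta=\min\{\alpha,d\}$. We show that the difficulty of the problem is governed by $(1/\epsilon)^{\beta-1}$. Our algorithm (Theorem 2) handles arbitrary fixed costs, never exceeds $k$ clusters, and runs in time $T(\epsilon)\,n\log^5n$, where

$$T(\epsilon)=\begin{cases}(1/\epsilon)^{O(1)}&\text{if }\alpha=1,\\ 2^{O((1/\epsilon)^{\alpha-1}\log(1/\epsilon))}&\text{if }1<\alpha<d,\\ 2^{O((1/\epsilon)^{d-1})}&\text{if }\alpha\ge d.\end{cases}\tag{1}$$

For every $\alpha>1$, Gap-ETH excludes time $2^{o((1/\epsilon)^{\beta-1})}n^{O(1)}$ (Theorem 1). For example, the bound $n^{O(1/\epsilon^6)}$ of [5] for total area in the plane becomes $2^{O(1/\epsilon)}n\log^5n$, whose dependence on $\epsilon$ is optimal. For the sum of radii, we get a fully polynomial scheme that is near-linear in $n$.

Several ingredients have precedents. Cutting a box through its middle third while meeting few balls comes from [12]. Local sparsity of good solutions is used in [2,5,12,15], and the quantity $\min\{\alpha,d\}$ already appears in [2]. Giving up some centers in advance, to pay for damage done by a random subdivision, is an idea of Cohen-Addad, Feldmann and Saulpic [7]. Enlarging selected balls to absorb their neighbors is used in [6,13]. Our variable precision is inspired by the Gap-ETH-tight scheme for TSP [14]; see [8] for the corresponding question for $k$-median and $k$-means. The lower bound uses the grid embeddings of [4] and is in the spirit of the fractal-dimension bounds of [18].

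The main obstacle is the limit of $k$ clusters. A fast dynamic program has to duplicate small balls that lie on long cuts, but even one extra ball may be impossible to compensate for. We deal with this in two steps. A deformation of the point set protects all isolated clusters from long cuts. The remaining clusters are either unlikely to be harmed at all, or come with neighbors that can be merged cheaply.

Section 2 proves the lower bound. Section 3 presents the algorithm, and Section 4 proves the Structure Lemmas on which its analysis rests. Section 5 lists what remains open. Hidden constants depend on $d$ and $\alpha$ only. Running times refer to a real RAM with floors, powers and logarithms.

## 2 Complexity Results

Gap-ETH [9,16] asserts that, for some constant $\delta_0>0$, time exponential in the number of variables is needed to distinguish satisfiable 3-CNF formulas with linearly many clauses from those in which every assignment violates a $\delta_0$ fraction of the clauses.

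Let $\mathrm{vc}(G)$ be the vertex cover number of $G$. The linear-size reductions of [17] give the following consequence. For some constant $\delta>0$, no $2^{o(m)}$-time algorithm distinguishes $\mathrm{vc}(G)\le z$ from $\mathrm{vc}(G)\ge z+\delta m$, given $z$ and a graph $G$ with $m$ edges and no isolated vertices.

Let $\Gamma_2$ be the honeycomb lattice and, for $d\ge3$, let $\Gamma_d$ be the cubic grid in $\mathbb R^d$. All their edges have length 1.

**Lemma 1.** *From $G$ one can compute in polynomial time a graph $G'$ of maximum degree at most 3, the number $\mathrm{vc}(G')-\mathrm{vc}(G)$, and a subdivision of $G'$ that is a subgraph of $\Gamma_d$ inside a cube of side $N=\Theta(m^{1/(d-1)})$.*

*Proof.* To *split* a vertex $v$, replace it by a path $v'wv''$ and distribute its edges between $v'$ and $v''$. This raises the vertex cover number by exactly 1. Subdividing an edge twice is a special case. After $O(m)$ splits, the maximum degree is at most 3. For such graphs a minor model yields a subdivision, so it suffices to find a minor model.

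For $d\ge3$, every graph with $m$ edges and no isolated vertices is a minor of the $d$-dimensional grid of side $O(m^{1/(d-1)})$, by an efficient construction [4, Theorem 26].

For $d=2$, draw the graph with crossings in an $O(m)\times O(m)$ square grid, placing the vertices on a line and giving each edge its own row. Replace each crossing by the planar crossover of [11], which has constant size and raises the vertex cover number by exactly 13. Reduce the degrees inside the crossovers by splits that respect the cyclic order of the edges. The result can be drawn without crossings after refining the grid by a constant factor. Finally, the square grid is obtained from the honeycomb by contracting all edges of one direction. □

**Theorem 1.** *Let $d\ge2$, $\alpha>1$ and $\beta=\min\{\alpha,d\}$. Under Gap-ETH, no algorithm computes $(1+\epsilon)$-approximate solutions to instances $(X,F,d,\alpha)$ in time $2^{o((1/\epsilon)^{\beta-1})}n^{O(1)}$. This holds even if $k=n$ and all fixed costs are $0$ or $\infty$.*

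*Proof.* If $\alpha\le2$, we work in a plane, which does not change $\beta$. So we may assume that $d=2$ or $\alpha>2$.

Take the drawing of Lemma 1. Choose an even integer $M=\Theta(N^{(d-\beta)/(\beta-1)})$ with $M>8$ and $M^{\beta-1}\ge CN^{d-\beta}$, for a large constant $C$. Scale the drawing so that each lattice edge becomes a *segment* of length $2M$. On each segment, put *servers* at even distances from its ends and *clients* at odd distances. Servers have fixed cost 0 and clients have fixed cost $\infty$.

For each edge of $G'$, alter one of its segments as follows. Let $p$ be the midpoint, $e$ a unit vector along the segment, and $f$ a unit vector perpendicular to it. Delete the server $p$, and add servers $p-e+f$ and $p+e+f$ and a client $p+f$.

Every client is now at distance 1 from two servers and at distance more than 2 from the others. View the servers as the vertices and the clients as the edges of a graph $H$. Each edge of $G'$ has become a path of odd length, so $\mathrm{vc}(H)-\mathrm{vc}(G)$ is known. The number of points is $n=O(N^dM)$.

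We claim that the clients within distance $r$ of a server $v$ have a vertex cover in $H$ of size at most $r^\alpha$. This is clear for $r<2$.

Suppose that $2\le r\le M/4$, and let $q=\lfloor r\rfloor$. We use the fact that a tree with at most $2i$ edges has a vertex cover of size at most $i$, namely its smaller color class. If the ball contains clients of only one segment, they lie on a path with at most $q+2\le2q$ edges, and we are done.

Otherwise, $v$ is at some distance $2a<M/2$ from an end of its segment. The clients in the ball form a tree on the at most three segments with that end, and no alteration is involved.

- If $d=2$, the ball contains at most $\lfloor(q+1)/2\rfloor$ clients beyond $v$, the $a$ clients between $v$ and the end, and $b\ge1$ clients on each other segment. Put $u=2b-1$. The angles are $120^\circ$, so $r^2\ge4a^2+2au+u^2\ge(a+u)^2$, and hence $a+2b\le q+1$. The tree has at most $\lfloor(q+1)/2\rfloor+q+1\le2q$ edges.
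- If $d\ge3$, there are at most $q+1$ clients on the segment of $v$ and at most $(q+1)/2$ on each other segment. They have a vertex cover of size $q+1\le r^2\le r^\alpha$.

Finally, if $r>M/4$, the number of clients in the ball is

$$O\big(M\min\{r/M,N\}^d\big)=O\big(r^\beta N^{d-\beta}/M^{\beta-1}\big).$$

This is at most $r^\alpha$ when $C$ is large, which proves the claim.

By the claim, every cover costs at least $\mathrm{vc}(H)$. Balls of radius 1 at a minimum vertex cover and of radius 0 at the other servers attain this cost. Distinct points are at distance at least 1. Therefore, rounding the coordinates to $O(\log n)$ bits changes the optimum by less than 1.

Since $n=O(m\cdot NM)$ and $NM=\Theta(m^{1/(\beta-1)})$, some $\epsilon=\Theta(m^{-1/(\beta-1)})$ satisfies $\epsilon n<\delta m/3$. For large $m$, a $(1+\epsilon)$-approximation then distinguishes the two cases for $G$. The running time in the statement would be $2^{o(m)}$. □

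## 3 The Algorithm

We assume that $\epsilon$ is below a small constant and aim at ratio $1+O(\epsilon)$. Put $L=\log(n/\epsilon)$. We first bound the range of the numbers involved.

**Lemma 2.** *In time $O(n\log n)$, and with the loss of a factor $1+\epsilon$, the problem reduces to instances in which all $F_c\ge1$, $X\subset[0,D]^d$, and the optimum $W$ is at most $D^\alpha$, for a known $D=(n/\epsilon)^{O(1)}$.*

*Proof.* In time $O(n\log n)$, compute a graph on $X$ with $O(n)$ edges whose shortest paths exceed Euclidean distances by a factor of at most 2 [19]. Call $\tau\ge0$ *feasible* if the edges of length at most $2\tau$ leave at most $k$ components, each containing a point with $F_c\le\tau^\alpha$. Binary search over $O(n)$ critical values finds the least feasible $\tau$.

The value $\mathrm{OPT}^{1/\alpha}$ is feasible, and one ball per component gives a $k$-cover. Hence

$$\tau^\alpha\le\mathrm{OPT}\le n(1+(2n)^\alpha)\tau^\alpha.$$

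If $\tau=0$, this cover is optimal. Otherwise, rescale lengths and costs so that $\tau^\alpha=n/\epsilon$, and add 1 to every fixed cost. The optimum grows by at most $n\le\epsilon\,\mathrm{OPT}$. It is now at most a known $U=(n/\epsilon)^{O(1)}$.

Let $D_0=(3U)^{1/\alpha}$. In each coordinate, shrink every gap longer than $D_0$ between consecutive points to $D_0$. Distances below $D_0$ are unchanged, and all others stay at least $D_0$. Thus the covers of cost less than $3U$ are unchanged. After a translation, $D=nD_0$ suffices. □

When we treat a ball as a set, we mean the points of $X$ in it. The *size* of $B$ is $\rho(B)=\omega(B)^{1/\alpha}$, which is at least its radius. Its *scale* $s(B)$ is the power of two with $4\rho(B)\le s(B)<8\rho(B)$. In a cover of cost at most $2W$, all scales lie in $[4,16D]$, and we consider only these $O(L)$ scales. By the mean value theorem, for $0\le h\le\rho(B)$,

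$$\text{adding }O(h)\text{ to the radius of }B\text{ adds }O(\rho(B)^{\alpha-1}h)\text{ to its cost.}\tag{2}$$

We now describe the deformation. A *dyadic cube* of side $s$ is a product of intervals $[j_is,(j_i+1)s)$ with integers $j_i$. An *$s$-island* is a nonempty set $A\subseteq X$ whose bounding box has sides at most $s/2$ and is at $\ell_\infty$-distance more than $4s$ from every point of $X\setminus A$.

**Lemma 3.** *In time $O(nL^2)$ one can compute a map $\pi:X\to[-16D,17D]^d$ such that*

*(a) $\frac12\|p-q\|_\infty\le\|\pi(p)-\pi(q)\|_\infty\le\frac32\|p-q\|_\infty$ for all $p,q\in X$;*

*(b) for every scale $s$, each $s$-island is mapped into one dyadic cube of side $s$.*

*Proof.* If $s'\le s$, an $s'$-island that meets an $s$-island is contained in it. Process the islands of the original point set by decreasing $s$. When an $s$-island is reached, all its points have undergone the same translation. Take a dyadic cube of side $s$ that currently contains one of them. Move the whole island into this cube, shifting each coordinate by $0$ or $\pm s/2$.

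Dyadic cubes are nested, so later steps keep the island in its cube. This proves (b). Each point moves by at most $16D$ in each coordinate.

The steps of scale $s$ change the vector between $p$ and $q$ only if some $s$-island contains exactly one of them. In that case $s<\|p-q\|_\infty/4$, and the change has norm at most $s$. The total change is thus less than $\|p-q\|_\infty/2$, which proves (a).

To find the $s$-islands, sort the points into grid cells of side $s/2$. An island contains all points of each cell it meets. It also equals the set of points within $\ell_\infty$-distance $s/2$ of any one of its members. So it suffices to test one point per nonempty cell, by scanning $O(1)$ nearby cells. Each point is scanned $O(1)$ times per scale. □

We call $\pi(p)$ the *image* of $p$. By (a), $\pi(B)$ has $\ell_\infty$-diameter less than $s(B)$.

Next we define the subdivision. Let $\eta=\Theta(\epsilon)$ be a power of two with $\eta/\epsilon$ sufficiently small, as required in Lemma 8. The *root box* is $[-\Lambda,\Lambda)^d$, where $\Lambda$ is the least power of two above $17D$. For a half-open box $Q$, let $X_Q=\pi^{-1}(Q)$ and let $\ell(Q)$ be the length of its longest side. The *grain* $g(Q)$ is the power of two with

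$$\eta\ell(Q)/2<g(Q)\le\eta\ell(Q).$$

A *cut* of $Q$ is a hyperplane perpendicular to the first longest side that meets the middle third of this side at an **odd** multiple of $g(Q)$. There are $\Theta(1/\eta)$ cuts, each dividing $Q$ into two half-open *children*.

Starting from the root, apply all cuts to every box with $X_Q\ne\emptyset$ and $\ell(Q)>2\eta/\sqrt d$, and identify equal boxes. The resulting boxes have the following properties.

- By induction, all sides of $Q$ are at least $\ell(Q)/3$, and its coordinates are multiples of $g(Q)$. A child $Q'$ has $\ell(Q')\ge\ell(Q)/3$.
- Any $d$ successive cuts reduce $\ell$ to at most $2/3$ of its value. So, along a chain of cuts, the grain never increases and takes each value at most $2d$ times. Chains have length at most $\lambda=O(L)$.
- A point lies in $O(\eta^{-2d})$ boxes of each grain. Hence both the number of boxes and $\sum_Q|X_Q|$ are at most $\eta^{-O(1)}nL$.
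- By Lemma 3(a), the Euclidean diameter of $X_Q$ is at most $2\sqrt d\,\ell(Q)$.

The algorithm uses a restricted family of balls. For each scale $s$ and each *precision* $\theta\in\{1,\frac12,\frac14,\dots,\eta\}$, impose a grid of side $\theta s$ on the undeformed points. In each nonempty cell, select a point of least fixed cost. An *$(s,\theta)$-candidate* is a ball centered at a selected point whose radius is a multiple of $\theta s$ and at most $(\sqrt d+3)s$. Candidates carry their labels $s$ and $\theta$.

To *round* a ball $B=(c,r)$ of scale $s$ with precision $\theta$, move its center to the selected point of its cell. As radius, take the least multiple of $\theta s$ that is at least $r+(\sqrt d+1)\theta s$. The resulting candidate contains every point within distance $\theta s$ of $B$. By (2), it costs at most $(1+O(\theta))\omega(B)$.

Consider a box $Q$, and write $\ell=\ell(Q)$, $g=g(Q)$ and $b_s=(1+\ell/s)^{d-1}$. Its boundary can be covered by $O(b_s)$ cubes of side $s$. Let $K$ be a sufficiently large constant. A *state* of $Q$ is a set $P$ of candidates satisfying three conditions.

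(S1) Each member has $g<s\le6\sqrt d\,\ell/\eta$ and $\theta\ge(g/s)^2$, and the image of its center is within $\ell_\infty$-distance $2s$ of the boundary of $Q$.

(S2) For each $s$, at most $Kb_s$ members have label $s$.

(S3) $|P|\le K\eta^{1-\beta}$.

If $X_Q=\emptyset$, we allow only the empty state.

**Lemma 4.** *A box has $(1/\eta)^{O(\eta^{1-\beta})}$ states, and also at most $2^{O(\eta^{1-d})}$ states.*

*Proof.* The points whose images are within distance $2s$ of a cube of side $s$ form a set of diameter $O(s)$. They are the centers of $O(\theta^{-d-1})$ candidates with labels $(s,\theta)$. Summing over $\theta\ge(g/s)^2$, we see that (S1) allows $O(b_s(s/g)^{2d+2})$ candidates with label $s$. This is $\eta^{-O(1)}$ in total, so (S3) gives the first bound.

For $y\ge1$, a set with at most $xy$ elements has at most $(ey)^x$ subsets of size at most $x$. Write $s=2^ig$, where $1\le i=O(\log(1/\eta))$. By (S2), the logarithm of the number of states is

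$$O\Big(\sum_i i\,b_{2^ig}\Big)=O\Big(\sum_i i\,\big(1+(2^i\eta)^{1-d}\big)\Big)=O(\eta^{1-d}).\qquad\square$$

Put $\xi=\epsilon/(\lambda+1)$. For $x\ge1$, let $\mathrm{up}(x)$ be the least power of $1+\xi$ that is at least $x$, and let $\mathrm{up}(0)=0$.

For each box $Q$ and state $P$, the table $Table_Q(P)$ holds pairs $(J,w)$. Here $J$ is a multiset of candidates, $P\cup J$ covers $X_Q$, and $\omega(J)\le w$. Tables are filled in order of increasing volume, as in Figure 1. Each offered pair has the required properties, by induction. Offers with $w>2D^\alpha$ are discarded. For every other value of $w$, the table keeps one offer with the fewest balls.

```
1. if P covers X_Q then offer (∅, 0)
2. if X_Q ≠ ∅ then
       for each candidate C that covers X_Q do offer ({C}, up(ω(C)))
3. for each cut applied to Q, with children Q1 and Q2, do
       for all states P1 of Q1 and P2 of Q2 do
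           R ← (P1 ∪ P2) \ P
           for all (J1,w1) in Table_Q1(P1) and (J2,w2) in Table_Q2(P2) do
               offer (R + J1 + J2, up(ω(R) + w1 + w2))
```

**Fig. 1.** Computing $Table_Q(P)$

From the table of the root with the empty state, the algorithm returns the entry of least $w$ among those with $|J|\le k$.

For the running time, let $\sigma$ bound the number of states of a box. The candidates allowed by (S1) are found with $\eta^{-O(1)}$ grid lookups near a point of $X_Q$. Step 2 needs to test only the $\eta^{-O(1)}L$ candidates containing that point. Coverage is tested by scanning $X_Q$.

Each table has $O(L/\xi)=O(L^2/\epsilon)$ entries, and multisets are stored by their sizes and pointers. Thus Step 3 takes time $\sigma^3\eta^{-O(1)}L^4$ per box. The total is $\sigma^3\eta^{-O(1)}nL^5$. By Lemma 4, this is $T(\epsilon)\,n\log^5n$ with $T$ as in (1).

We now describe the solutions against which the algorithm is compared. A cover $\mathcal C$ is *irreducible* if no two or more of its balls can be replaced by one ball that contains them and costs no more than they do together. A ball $B\in\mathcal C$ that meets $X_Q$ is

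- *active* at $Q$ if $s(B)>g(Q)$, and
- *huge* at $Q$ if $\eta s(B)\ge2\sqrt d\,\ell(Q)$.

A cut of $Q$ is *light* if at most $K_0\eta^{1-\beta}$ balls active at $Q$ have images on both sides of its hyperplane. The constant $K_0$ is fixed in Lemma 6.

A *light tree* for $\mathcal C$ is a binary tree of boxes that starts at the root box. A node $Q$ is a leaf if $X_Q=\emptyset$ or some ball is huge at $Q$. Every other node is divided by a light cut. Since all scales are at least 4, internal nodes have $\ell(Q)>2\eta/\sqrt d$. So the algorithm considers all cuts of the tree.

A set $Y\subseteq X$ is *split* at $Q$ if $Y\subseteq X_Q$ and $\pi(Y)$ meets both children of $Q$. Let $\gamma(Y)$ be the grain of this node, or 0 if there is none. Note that $Y\subseteq Y'$ implies $\gamma(Y)\le\gamma(Y')$.

A ball $B$ is *badly cut* if $\gamma(B)\ge s(B)$. Set $\mu(B)=2^d$ if $B$ is badly cut and $\mu(B)=1$ otherwise, and define

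$$\theta(B)=\max\big\{\eta,\ \min\{1,(\gamma(B)/s(B))^2\}\big\}.$$

An irreducible cover $\mathcal C$ and a light tree for it form a *good pair* if

$$\omega(\mathcal C)\le(1+O(\epsilon))W,\qquad\sum_{B\in\mathcal C}\mu(B)\le k,\qquad\sum_{B\in\mathcal C}\theta(B)\omega(B)\le\epsilon W.\tag{3}$$

**Lemma 5.** *If a good pair exists, the algorithm returns a $k$-cover of cost at most $(1+O(\epsilon))W$.*

*Proof.* Let $\hat B$ be $B$ rounded with precision $\theta(B)$. The *pieces* of $B$ are the sets $B\cap X_E$, where $E$ ranges over the topmost nodes at which $B$ is active. Pieces of different balls are regarded as distinct.

Two such nodes are separated at their lowest common ancestor, whose grain is at least $s(B)$. So a ball with two pieces is badly cut. Moreover, no dyadic cube of side $s(B)$ contains images from two pieces of $B$. Since $\pi(B)$ meets at most $2^d$ such cubes, $B$ has at most $\mu(B)$ pieces.

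For a node $Q$, let $P_Q$ be the set of all $\hat B$ such that some piece $Y$ of $B$ meets $X_Q$ without being contained in it. We show that $P_Q$ is a state. Such a piece $Y$ is split at a proper ancestor $Q'$ of $Q$. The node $Q'$ is at or below the node that defines $Y$, so $B$ is active at every node from $Q'$ down to $Q$. Write $s=s(B)$.

For (S1), we have $s>g(Q)$ and $\gamma(B)\ge g(Q')\ge g(Q)$. Hence $\theta(B)\ge(g(Q)/s)^2$. The ball $B$ is not huge at the parent of $Q$, so $s\le6\sqrt d\,\ell(Q)/\eta$. The set $\pi(B)$ has points inside and outside $Q$, all within distance $3s/8$ of the image of the center of $B$. This image is therefore within $3s/8$ of the boundary, and rounding moves it by at most $3s/2$.

For (S2), cover the boundary by $O(b_s)$ cubes of side $s$. By Lemmas 3(a) and 6(a), only $O(1)$ balls of scale $s$ have the image of their center within distance $s$ of any one cube.

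For (S3), take $y\in Y\setminus X_Q$. Since $\pi(y)\in Q'\setminus Q$, it lies beyond a face of $Q$ that was created by a cut at $Q'$ or below. The ball $B$ is active at the node of this cut and has images on both of its sides. There are $2d$ faces and all cuts are light, so $|P_Q|\le2dK_0\eta^{1-\beta}$.

Let $J_Q$ contain one copy of $\hat B$ for each piece of each $B\in\mathcal C$ that is contained in $X_Q$. Badly cut balls have $\theta(B)=1$, so $\mu(B)\omega(\hat B)\le(1+O(\theta(B)))\omega(B)$ for all $B$. By (3), $|J_Q|\le k$ and $\omega(J_Q)\le(1+O(\epsilon))W$ for every $Q$.

We claim that, if $Q$ has height $i$, then $Table_Q(P_Q)$ has an entry $(J,w)$ with

$$|J|\le|J_Q|\qquad\text{and}\qquad w\le(1+\xi)^{i+1}\omega(J_Q).$$

Since $(1+\xi)^{\lambda+1}\le e^\epsilon$, such values of $w$ are below $2D^\alpha$ and are not discarded.

For a leaf with $X_Q=\emptyset$, Step 1 gives the entry. At any other leaf, some ball $B$ is huge, so $\hat B$ covers $X_Q$. This ball is active at $Q$, and hence one of its pieces meets $X_Q$. Either $\hat B\in P_Q$ and Step 1 applies, or $\hat B\in J_Q$ and Step 2 applies.

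At an internal node, consider Step 3 with the cut of the tree and the states $P_{Q_1}$ and $P_{Q_2}$. Each member of $R$ comes from a piece that is split at $Q$. Such a piece is counted in $J_Q$ but in neither $J_{Q_1}$ nor $J_{Q_2}$. The claim follows by induction. At the root we have $P_Q=\emptyset$, which proves the lemma. □

Lemma 8 below shows that a good pair always exists. Combining it with Lemmas 2 and 5 and the bound on the running time, and dividing $\epsilon$ by a constant, we obtain our main result.

**Theorem 2.** *Fix $d\ge2$ and $\alpha\ge1$. There is a deterministic algorithm that, given an instance $(X,F,d,\alpha)$, any $k$, and $0<\epsilon\le1/2$, computes a $(1+\epsilon)$-approximate solution with at most $k$ clusters in time $T(\epsilon)\,n\log^5n$, where $T$ is given by (1).*

## 4 The Structure Lemmas

The first lemma says that an irreducible cover behaves like a set of dimension at most $\beta$. Its case $\alpha=1$ adapts an argument of [12] to fixed costs.

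**Lemma 6 (Structure Lemma).** *Let $\mathcal C$ be an irreducible cover.*

*(a) Any family of balls of $\mathcal C$ with sizes at most $t$ and centers within distance $O(t)$ of each other has total cost $O(t^\alpha)$. In particular, only $O(1)$ balls of scale $s$ have their centers in a set of diameter $O(s)$.*

*(b) For a suitable constant $K_0$, if $X_Q\neq\emptyset$ and no ball is huge at $Q$, then at least half of the cuts of $Q$ are light.*

*Proof.* (a) A ball of radius $O(t)$ at one of the centers contains the whole family. It costs $O(t^\alpha)$, because the fixed cost of that center is at most $t^\alpha$. If the family has at least two members, irreducibility makes it cheaper than this ball. The case of one member is trivial.

(b) Write $\ell=\ell(Q)$ and $g=g(Q)$. An active ball of scale $s$ has images on both sides of at most $s/(2g)+1\le2s/g$ cuts. This is an $O(s/\ell)$ fraction of the cuts. By Markov's inequality, it suffices to show that

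$$\sum_{B\text{ active}}\min\{1,s(B)/\ell\}=O(\eta^{1-\beta}).$$

We bound the contribution of the scales $s\le\ell$ in two ways. Since $s/\ell>\eta/2$, we have $s/\ell\le(2/\eta)^{\alpha-1}(s/\ell)^\alpha$. So part (a) with $t=\ell$ bounds the contribution by $O(\eta^{1-\alpha})$. Part (a) also shows that $O((\ell/s)^d)$ active balls have scale $s$. This gives the bound $\sum_{g<s\le\ell}O((\ell/s)^{d-1})=O(\eta^{1-d})$. The smaller of the two bounds is $O(\eta^{1-\beta})$.

Each scale $s>\ell$ has $O(1)$ active balls, by (a). Since no ball is huge, only $O(\log(1/\eta))$ such scales occur. This completes the proof for $\alpha>1$.

For $\alpha=1$, we must show that $O(1)$ active balls in total have scale above $\ell$. Fix $z\in X_Q$ and put $\Delta=2\sqrt d\,\ell$. Every active ball $(c,r)$ satisfies $|c-z|\le r+\Delta$.

Consider two active balls $(c,r)$ and $(c',r')$ with $|c-z|\ge|c'-z|\ge2\Delta$. Suppose that the unit vectors from $z$ towards $c$ and $c'$ are at distance at most $1/2$. Then

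$$|c-c'|\le|c-z|-|c'-z|/2\le r.$$

The ball $(c,r+r')$ could replace both, contrary to irreducibility. Hence the directions are separated, and only $O(1)$ active balls have their centers at distance at least $2\Delta$ from $z$.

Among the other active balls, at most one costs $4\Delta$ or more. Indeed, two such balls with $r\ge r'$ could be replaced by $(c,r+4\Delta)$. The rest have scales below $32\Delta$, and only $O(1)$ of these scales exceed $\ell$. □

A *random tree* for an irreducible cover is built from the root downwards, by choosing each cut uniformly among the light cuts of its box. By Lemma 6(b), any particular cut is chosen with conditional probability $O(\eta)$.

**Lemma 7.** *In a random tree, a set $Y\subseteq X$ of diameter $y$ satisfies $\Pr[\gamma(Y)\ge t]=O(\eta(1+y/t))$ for all $t>0$. Consequently, each ball $B$ is badly cut with probability $O(\eta)$, and $\mathbb E[\theta(B)]=O(\eta)$.*

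*Proof.* Cuts of grain at least $t$ lie at multiples of the least power of two that is at least $t$. Only $O(1+y/t)$ such hyperplanes separate points of $\pi(Y)$.

A number is an odd multiple of at most one power of two, so each hyperplane can be a cut for only one grain. The nodes containing $\pi(Y)$ form a chain, and at most $2d$ of them have this grain. Each of these chooses the hyperplane with conditional probability $O(\eta)$. A union bound gives the first statement.

Taking $t=s(B)$ bounds the probability of a bad cut. Finally,

$$\mathbb E[\theta(B)]\le\eta+\sum_{i\ge0}4^{-i}\Pr[\gamma(B)\ge2^{-i}s(B)]\le\eta+\sum_{i\ge0}4^{-i}\,O(2^i\eta)=O(\eta).\qquad\square$$

It remains to make room for the extra copies of badly cut balls.

**Lemma 8 (Approximate Structure Lemma).** *If $\eta/\epsilon$ is below a suitable constant, a good pair exists.*

*Proof.* Let $\mathcal O$ be an optimal $k$-cover. Order its balls by nondecreasing size, breaking ties arbitrarily. Put $\kappa=33\sqrt d$, and for $A\in\mathcal O$ define

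$$h(A)=\min\{\rho(A),\ \epsilon W/\rho(A)^{\alpha-1}\},\qquad u(A)=\min\{\omega(A),\ \epsilon W\}.$$

Call $A$ a *giant* if $\omega(A)>\epsilon W$, or equivalently $h(A)<\rho(A)$. Let $A^+$ be $A$ with its radius increased by $3\kappa h(A)$. By (2), $\omega(A^+)-\omega(A)=O(u(A))$.

A ball $B\in\mathcal O$ is a *guest* if $B\subseteq A^+$ for some later ball $A$. We choose one such $A$ as its *host*. Let $\nu$ be the number of guests.

*Classifying the balls.* Call $B\in\mathcal O$ *isolated* if no point of $X\setminus B$ is within distance $\kappa\rho(B)$ of its center. The bounding box of its points then has sides at most $2\rho(B)\le s(B)/2$. All other points are at $\ell_\infty$-distance more than $32\rho(B)>4s(B)$ from this box. So $B$ is an $s(B)$-island, and by Lemma 3(b) it is never badly cut.

If $B$ is not isolated, fix another ball $\varphi(B)\in\mathcal O$ that has a point within distance $\kappa\rho(B)$ of the center of $B$.

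Say that $B$ *belongs to* a giant $A$ if either $B=A$, or $A=\varphi(B)$ is later than $B$ and $\rho(B)>h(A)$. In both cases $s(B)>h(A)$. Also, $B$ is contained in the set $Y_A$ of points within distance $(\kappa+2)\rho(A)$ of the center of $A$.

Call a ball of $\mathcal O$ *exposed* if it is not isolated and belongs to no giant. We claim that at most $2\nu$ balls are exposed.

Let $B$ be exposed and not a guest. It is not a giant, so $h(B)=\rho(B)$. Suppose that $A=\varphi(B)$ is later than $B$. If $\rho(B)\le h(A)$, then $B\subseteq A^+$ and $B$ is a guest. If $\rho(B)>h(A)$, then $A$ is a giant and $B$ belongs to it. Both cases are excluded, so $\varphi(B)$ is earlier than $B$. It therefore lies within distance $(\kappa+2)\rho(B)$ of the center of $B$, and it is a guest.

Now suppose that two exposed non-guests $B_1$ and $B_2$, with $B_1$ earlier, have $\varphi(B_1)=\varphi(B_2)$. Then $B_1$ lies within distance $(2\kappa+3)\rho(B_2)$ of the center of $B_2$. This gives $B_1\subseteq B_2^+$, a contradiction. Thus $\varphi$ maps the exposed non-guests injectively to guests, and the claim follows.

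*Removing balls.* The edges from guests to hosts form a rooted forest. Keep only the guests at even depth or only those at odd depth, whichever are more numerous. At least $\nu/2$ guests are kept, and no host of a kept guest is itself a kept guest.

Sort the hosts $A$ of kept guests by decreasing ratio of their number of kept guests to $u(A)$. Take the shortest prefix whose total $u$-value is at least $\epsilon W$, or all of these hosts if there is no such prefix. The chosen hosts have total $u$-value at most $2\epsilon W$. Since all hosts together have $u$-value at most $W$, the chosen ones account for at least $\epsilon\nu/2$ kept guests.

Replace each chosen host $A$ and its kept guests by $A^+$. The cost grows by $O(\epsilon W)$. Then make replacements as in the definition of irreducibility until none is possible. The result is an irreducible cover $\mathcal C$ of cost at most $(1+O(\epsilon))W$.

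Put $m=|\mathcal O|-|\mathcal C|$, so that $m\ge\epsilon\nu/2$. Every replacement creates one ball and lowers the number of balls. Hence at most $m$ balls of $\mathcal C$ are *new*, that is, not in $\mathcal O$.

*Choosing the tree.* Take a random tree for $\mathcal C$. We show that each of the following events has probability $O(\eta/\epsilon)$.

1. *Some ball that belongs to a giant is badly cut.* For that giant $A$, this implies $\gamma(Y_A)\ge h(A)$. Since $\rho(A)/h(A)=\omega(A)/(\epsilon W)>1$, Lemma 7 bounds the probability by $O(\eta\,\omega(A)/(\epsilon W))$. The sum over all giants is $O(\eta/\epsilon)$.

2. *More than $m/2^d$ exposed or new balls of $\mathcal C$ are badly cut.* There are at most $2\nu+m\le5m/\epsilon$ such balls, so the event is impossible if $m=0$. Otherwise, each of them is badly cut with probability $O(\eta)$, and Markov's inequality applies.

3. *The sum $\sum_{B\in\mathcal C}\theta(B)\omega(B)$ exceeds $\epsilon W$.* Its expectation is $O(\eta W)$ by Lemma 7, and Markov's inequality applies again.

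If $\eta/\epsilon$ is small enough, some light tree avoids all three events. Every ball of $\mathcal C$ is isolated, belongs to a giant, is exposed, or is new. So at most $m/2^d$ balls are badly cut in this tree, and

$$\sum_{B\in\mathcal C}\mu(B)\le|\mathcal C|+m=|\mathcal O|\le k.$$

All the conditions in (3) hold. □

## 5 Extensions and Open Problems

As observed in [5], an approximation scheme for $\alpha=1$ gives a $(2+\epsilon)$-approximation for the sum of cluster diameters. By Theorem 2, this ratio is attained in time $(1/\epsilon)^{O(1)}n\log^5n$ in every fixed dimension.

Theorems 1 and 2 match for $\alpha\ge d$. For $1<\alpha<d$, their exponents differ by a factor $\log(1/\epsilon)$, and we do not know which is correct. The factor arises because a state must locate $O(\eta^{1-\alpha})$ balls among about $\eta^{1-d}$ boundary positions. It also remains to decide whether the lower bound holds when all fixed costs are zero, since our reduction uses infinite costs to forbid centers.

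## References

1. H. Alt, E. M. Arkin, H. Brönnimann, J. Erickson, S. P. Fekete, C. Knauer, J. Lenchner, J. S. B. Mitchell, and K. Whittlesey. Minimum-cost coverage of point sets by disks. In *Proc. SoCG*, pp. 449–458, 2006.
2. S. Banerjee, Y. Bartal, L.-A. Gottlieb, and A. Hovav. Novel properties of hierarchical probabilistic partitions and their algorithmic applications. In *Proc. FOCS*, 2024.
3. S. Banerjee, Y. Bartal, L.-A. Gottlieb, and A. Hovav. Improved fixed-parameter bounds for Min-Sum-Radii and Diameters k-clustering and their fair variants. arXiv:2501.17708, 2025.
4. M. de Berg, H. L. Bodlaender, S. Kisfaludi-Bak, D. Marx, and T. C. van der Zanden. A framework for ETH-tight algorithms and lower bounds in geometric intersection graphs. arXiv:1803.10633, version of April 2018.
5. V. Bilò, I. Caragiannis, C. Kaklamanis, and P. Kanellopoulos. Geometric clustering to minimize the sum of cluster sizes. In *Proc. ESA*, LNCS 3669, pp. 460–471, 2005.
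6. M. Charikar and R. Panigrahy. Clustering to minimize the sum of cluster diameters. *Journal of Computer and System Sciences*, 68(2), pp. 417–441, 2004.
7. V. Cohen-Addad, A. E. Feldmann, and D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. In *Proc. FOCS*, pp. 540–559, 2019.
8. V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn. Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces. arXiv:2603.09846, 2026.
9. I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
10. T. Erlebach, K. Jansen, and E. Seidel. Polynomial-time approximation schemes for geometric graphs. In *Proc. SODA*, pp. 671–679, 2001.
11. M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3), pp. 237–267, 1976.
12. M. Gibson, G. Kanade, E. Krohn, I. A. Pirwani, and K. Varadarajan. On clustering to minimize the sum of radii. *SIAM Journal on Computing*, 41(1), pp. 47–60, 2012.
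13. F. Grandoni, A. Gupta, and J. Yadav. A PTAS for the minimum sum of radii problem. arXiv:2612.20647, 2026.
14. S. Kisfaludi-Bak, J. Nederlof, and K. Węgrzycki. A Gap-ETH-tight approximation scheme for Euclidean TSP. In *Proc. FOCS*, 2021.
15. N. Lev-Tov and D. Peleg. Polynomial time approximation schemes for base station coverage with minimum total radii. *Computer Networks*, 47, pp. 489–501, 2005.
16. P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *Proc. ICALP*, 2017.
17. C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3), pp. 425–440, 1991.
18. A. Sidiropoulos, K. Singhal, and V. Sridhar. Fractal dimension and lower bounds for geometric problems. arXiv:1712.04595, 2017.
19. P. M. Vaidya. A sparse graph almost as good as the complete graph on points in K dimensions. *Discrete & Computational Geometry*, 6, pp. 369–381, 1991.
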